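# Conditional Independence Is Two Marginal Independences

Claude

*Autonomous unpublished manuscript*

## Abstract

The CIRCE regularizer is motivated by the idea of replacing a conditional independence $X\perp Z\mid Y$ with marginal independence between $X$ and a precomputed statistic of $(Y,Z)$. We ask how many statistics make this replacement exact for every $X$. For continuous $Z$ and non-constant $Y$, the answer is two, in any dimension. One statistic never suffices, and independence from the Gaussian-kernel CIRCE statistic would prevent $X$ from predicting $Y$ at all. We then determine the price of the reduction. The two statistics can be continuous, but no finite family of smooth statistics works. To control conditional dependence up to a constant factor when $Y$ has $n$ values, $n$ statistics are necessary, and for all large $n$ they suffice. Finally, testing through marginal independences triples the contribution of the dimension of $Y$ to the minimax sample complexity exponent. CIRCE, which only asks for a covariance to vanish, avoids this loss.

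## 1 Introduction

Suppose that we want a representation that predicts a label $Y$ and is conditionally independent of a distractor $Z$ given $Y$. We write $X$ for the representation itself. It would be convenient to prepare statistics $\zeta_1(Y,Z),\dots,\zeta_k(Y,Z)$ before training, such that whatever $X$ turns out to be,

$$X\perp Z\mid Y\quad\Longleftrightarrow\quad X\perp\zeta_i\ \text{ for each } i=1,\dots,k. \tag{1}$$

This would be useful in three settings.

1. Fairness. Equalized odds would become demographic parity with respect to a few derived attributes.
2. Invariant learning. Any penalty or adversary built for marginal independence could be used unchanged.
3. Testing. Ordinary permutation tests would apply.

Pogodin et al. (2023) present the Conditional Independence Regression CovariancE (CIRCE) as an approximate reduction of this kind. Their single statistic is the conditionally centered kernel feature

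$$\zeta^c=\psi(Y)\otimes\big(\psi(Z)-\mathbb E[\psi(Z)\mid Y]\big).$$

They prove that $\mathrm{CIRCE}(X,Z,Y)=\|\mathbb E[\phi(X)\otimes\zeta^c]\|^2_{\rm HS}$ vanishes exactly under conditional independence. This is a statement about a covariance, and it leaves open whether (1) can hold.

A count of constraints suggests that it cannot. Conditional independence consists of one marginal independence for each value of $Y$, so a continuous $Y$ seems to need infinitely many. Our main result is that two suffice. We also show that the naive count is the right answer to a different question, namely how many statistics control conditional dependence up to a constant factor.

Section 2 states the results and Section 3 reviews earlier work. Section 4 gives examples that delimit the assumptions. The longer proofs are in the appendices.

## 2 Reductions to marginal independence

We first turn (1) into a linear condition. We then find the number of statistics it requires, and measure the cost in regularity, stability and sample size.

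### 2.1 Exact reductions

All variables take values in standard Borel spaces. The law $P$ of $(Y,Z)$ is fixed, and $\|\cdot\|$ is the norm of $L^2(P)$. A *statistic* is a measurable function of $(Y,Z)$. Like $\zeta^c$, it may depend on $P$.

Unless stated otherwise, we assume that $Y$ is not almost surely constant and that the law of $Z$ given $Y$ is almost surely atomless.

A *residual* is a statistic $R$ that is uniform on a finite-dimensional cube and independent of $Y$, and such that $(Y,R)$ determines $Z$ almost surely. One always exists: embed $Z$ measurably in the line and apply its conditional distribution function (Rosenblatt, 1952).

**Definition 2.1.** A finite family $(\zeta_1,\dots,\zeta_k)$ is an *exact reduction* if (1) holds for every $X$ jointly distributed with $(Y,Z)$.

Following Daudin (1980), let $E_2=\{f\in L^2(P):\mathbb E[f\mid Y]=0\}$. For $g\in L^2_X$, put

$$f_g=\mathbb E[g(X)\mid Y,Z]-\mathbb E[g(X)\mid Y]\in E_2 .$$

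Then $X\perp Z\mid Y$ if and only if $f_g=0$ for all bounded $g$. If $\zeta\perp Y$, the tower property gives

$$\mathbb E[g(X)\mid\zeta]-\mathbb E g(X)=\mathbb E[f_g\mid\zeta]. \tag{2}$$

Conversely, for $f\in E_2$ with $|f|\le1$, let $X_f\in\{\pm1\}$ be defined by $\mathbb E[X_f\mid Y,Z]=f$.

**Lemma 2.2.** *A family is exact if and only if (i) each $\zeta_i\perp Y$, and (ii) the only bounded $f\in E_2$ with $\mathbb E[f\mid\zeta_i]=0$ for all $i$ is $f=0$.*

*Proof.* Sufficiency follows from (2). For necessity, take $X=Y$ to get (i), and a suitably scaled $X_f$ to get (ii). ∎

**Proposition 2.3.** *No single statistic is exact. With Gaussian kernels, $X\perp\zeta^c$ holds if and only if $X\perp(Y,Z)$.*

*Proof.* Let $\zeta\perp Y$. If $\zeta$ is constant, (ii) clearly fails. Otherwise it fails for $f=a(Y)b(\zeta)$, where $a$ and $b$ are bounded, centered and nonzero.

For the second claim, note that $\|\mathbb E[\psi(Z)\mid Y]\|<1=\|\psi(Z)\|$ in the feature space, so $\zeta^c\ne0$. A nonzero elementary tensor determines the direction of its first factor. Thus $\zeta^c$ determines $Y$, then $\psi(Z)$, and then $Z$. ∎

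### 2.2 Two statistics suffice

**Theorem 2.4.** *For every residual $R$ there is a statistic $V$, uniform on $[0,1]$, such that for every $X$,*

$$X\perp Z\mid Y\quad\Longleftrightarrow\quad X\perp R\ \text{ and }\ X\perp V .$$

*Moreover, the centered sums $a(R)+b(V)$ are dense in $E_2$. If $Y$ and $Z$ are Euclidean and $R$ is continuous, there is also an exact pair of continuous statistics with values in $\ell^2$.*

The idea is to unpack $R$ into infinitely many uniform coordinates and move them by small volume-preserving flows that depend on $Y$. Preserving volume keeps the result independent of $Y$. Meanwhile, the displacement of each coordinate records one test function from $E_2$. See Appendix A for the proof.

The equivalence extends to approximate independence as measured by kernels. Let HSIC be the squared Hilbert–Schmidt norm of the kernel cross-covariance (Gretton et al., 2005).

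**Corollary 2.5.** *Fix bounded kernels, with those on $(Y,Z)$, $R$ and $V$ being $L^2$-universal. For every sequence of representations $X_j$,*

$$\mathrm{CIRCE}(X_j,Z,Y)\to0\quad\Longleftrightarrow\quad \mathrm{HSIC}(X_j,R)+\mathrm{HSIC}(X_j,V)\to0 .$$

Continuity in Theorem 2.4 cannot be upgraded to smoothness, even by adding statistics. The proof is in Appendix B.

**Theorem 2.6.** *Suppose that on a nonempty open set $O\subset\mathbb R^{d_Y}\times\mathbb R^{d_Z}$, the law $P$ has a density bounded away from zero. Then no finite family of Hilbert-space-valued statistics that are $C^\infty$ on $O$ is exact.*

Since $O$ may be small, this also rules out statistics computed by finite ReLU networks.

### 2.3 Stable reductions

We next ask that the marginal dependences be at least a fixed fraction of the conditional dependence. For an orthonormal basis $(g_j)$ of $L^2_X$, let

$$\chi^2(X;\zeta)=\sum_j\operatorname{Var}\mathbb E[g_j(X)\mid\zeta],\qquad \chi^2(X;Z\mid Y)=\sum_j\|f_{g_j}\|^2 .$$

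The first is Pearson's mean square contingency. The second is CIRCE with the kernel norms replaced by $L^2$ norms, as in the normalized measures of Fukumizu et al. (2008).

**Definition 2.7.** An exact reduction is *stable* if there is $c>0$ with $\sum_i\chi^2(X;\zeta_i)\ge c\,\chi^2(X;Z\mid Y)$ for all $X$.

By (2) and the variables $X_f$, statistics independent of $Y$ form a stable reduction if and only if, for some $c>0$,

$$\sum_i\|\mathbb E[f\mid\zeta_i]\|^2\ge c\|f\|^2\qquad\text{for all }f\in E_2. \tag{3}$$

**Theorem 2.8.** *If $Y$ is not finitely supported, there is no stable reduction. If $Y$ takes $n$ values, the smallest stable reduction has $n$ or $n+1$ statistics. It has exactly $n$ if $n\ge7813$, or if $n\ge64$ is a prime power.*

The first claim is immediate. If $\zeta\perp Y$ and $f$ vanishes outside $\{Y\in A\}$, conditional Cauchy–Schwarz gives

$$\|\mathbb E[f\mid\zeta]\|^2\le P(Y\in A)\,\|f\|^2, \tag{4}$$

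so $c\le kP(Y\in A)$ whenever this probability is positive.

The bound $k\ge n$ is harder, because all the spaces are infinite-dimensional and Theorem 2.4 shows that ordinary counting fails. Appendix C replaces counting with a mass transport argument.

**Remark.** The lower bounds also hold with Shannon information in place of $\chi^2$. Applying such an inequality to $X_{tf}$ and letting $t\to0$ gives (3).

### 2.4 Sample complexity

Let $(Y,Z)$ be uniform on $[0,1]^{d_Y}\times[0,1]^{d_Z}$, let $X\in\{\pm1\}$, and put $f=\mathbb E[X\mid Y,Z]-\mathbb E[X\mid Y]$. From $N$ independent observations, we test $f=0$ against the alternative that $\|f\|\ge\epsilon$ and $f$ is $s$-Hölder with constant one for the maximum distance. Here $0<s\le1$. We require level $1/4$ and power $3/4$.

A *marginal test* uses $k$ statistics, each independent of $Y$ as Lemma 2.2 demands. It runs $k$ tests whose levels sum to at most $1/4$, and rejects if any of them rejects. The $i$-th test sees only the pairs $(X,\zeta_i)$. The statistics may depend on $\epsilon$ and $N$, and here they may also use fresh independent noise for each observation.

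**Theorem 2.9.** *Fix $k,s,d_Y,d_Z$. As $\epsilon\to0$, the smallest sufficient sample sizes satisfy*

$$N_{\rm marginal}\asymp\epsilon^{-2-(3d_Y+d_Z)/(2s)},\qquad N_{\rm unrestricted}\asymp\epsilon^{-2-(d_Y+d_Z)/(2s)} .$$

*The first rate is attained by a deterministic statistic that belongs to an exact pair. The second is attained by CIRCE with histogram kernels on $Y$ and $Z$ and a linear kernel on $X$.*

The second rate is the classical one for signal detection (Ingster and Suslina, 2003), included for comparison. For scalar variables and Lipschitz $f$, the two rates are $\epsilon^{-4}$ and $\epsilon^{-3}$. See Appendix D for the proof.

## 3 Related work

We begin with existing reductions. Bergsma (2011), Patra et al. (2016) and Cai et al. (2022) apply conditional distribution functions to both $X$ and $Z$. C. He et al. (2025) extend this to transport maps. Their criterion is that a residual of $Z$ be independent of the pair formed by $Y$ and a residual of $X$. All of these process $X$ together with $Y$, whereas (1) leaves $X$ untouched. Z. He et al. (2025) study how errors in conditional mean embeddings affect kernel tests. Our lower bounds hold even without such errors.

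Lemma 2.2 is an instance of the duality between marginal constraints and dense subspaces (Douglas, 1964). Stability is related to closedness of sums of marginal subspaces (Feshchenko, 2020).

For finite $Y$ and invertible measure-preserving maps $T_y$, exactness of $(R,T_YR)$ is a question in ergodic theory. With two classes it means ergodicity. With three it concerns common coboundaries, studied by Adams and Rosenblatt (2016). Martin and Valette (2010) prove a related vanishing result for abstract representations of free groups. Theorem 2.4 treats a continuum of classes at once, using successive perturbations in the manner of Anosov and Katok (1970). Its contrast with Theorem 2.6 parallels the superposition theorem of Kolmogorov (1957) and the smooth obstructions of Vitushkin and Henkin (1967).

The lower bound in Theorem 2.8 adapts dimension counting on equivalence relations (Gaboriau, 2002). Its first step is a variant of the weak containment result of Dudko and Grigorchuk (2017). Its second uses the extension of Maharam (1964) to handle many-to-one statistics.

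Finally, $\zeta\perp Y$ is known as perfect privacy (Calmon et al., 2015). A tripled dimension also appears in goodness-of-fit testing under local differential privacy (Lam-Weil et al., 2022). From that work and Acharya et al. (2020) we take the idea of placing the prior on the least informative singular directions. Their bounds do not apply here, since our statistics need not be differentially private.

## 4 Examples

**Additive noise.** Let $Y$ be uniform on $[-1,1]$ and $Z=Y+\xi$, with $\xi$ independent centered Gaussian noise. The representation $\operatorname{sign}(Y\xi)$ is independent of $\xi$, yet conditionally dependent on $Z$. Theorem 2.6 shows that finitely many further smooth statistics cannot catch all such representations. Theorem 2.4 shows that one further statistic can.

**A binary distractor.** Let $Z\in\{0,1\}$ and $p(y)=P(Z=1\mid Y=y)$, with $\min(p,1-p)$ not almost surely constant. Given $Y=y$, a statistic is either constant or has two values with masses $p(y)$ and $1-p(y)$. Hence every statistic independent of $Y$ is constant, and no exact reduction exists. The atomless assumption therefore cannot simply be dropped.

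**External noise.** Proposition 2.3 and Theorem 2.6 concern deterministic statistics. Let $Y$ be Euclidean, $R$ a scalar residual, and $\omega$ a standard Gaussian vector independent of $(X,Y,Z)$. Then the single randomized statistic $\zeta=(\omega,\ R+\langle\omega,Y\rangle \bmod 1)$ satisfies (1).

Indeed, $\zeta\perp Y$, and $\mathbb E[f\mid\zeta]=0$ gives $\mathbb E[fe^{2\pi \mathrm i l(R+\langle w,Y\rangle)}]=0$ for all $l\in\mathbb Z$ and all $w$. For $f\in E_2$, Fourier uniqueness forces $f=0$. The lower bound of Theorem 2.9 still applies to this statistic.

## 5 Discussion

For a continuous distractor, conditional independence is equivalent to two marginal independences that can be fixed before the representation is known. We do not propose the pair as a practical regularizer. Our lower bounds show that its defects are shared by every such reduction, and they give a reason to prefer a covariance condition such as CIRCE.

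We have treated $P$ as known throughout. We also leave undecided, for finitely many $n$, whether a stable reduction needs $n$ or $n+1$ statistics.

# Appendices

## A Two statistics

*Proof of Theorem 2.4.*

**Unpacking the residual.** Let $(p,q):[0,1]\to[0,1]^2$ be Hilbert's curve, oriented so that it fills the left half of the square first. It is continuous and preserves Lebesgue measure. Hence

$$\gamma=(p,\ p\circ q,\ p\circ q\circ q,\dots)$$

is continuous and has independent uniform coordinates.

Off a null set, $p(t)$ determines the first binary digit of $t$. Also, $p(t)$ and the first $r$ digits of $q(t)$ determine the first $2r$ digits of $t$. By induction, $\gamma(t)$ determines $t$.

Apply $\gamma$ to each coordinate of $R$ and interleave the results. We obtain $U$, uniform on $Q=[0,1]^{\mathbb N}$, that generates the same $\sigma$-field as $R$ up to null sets. We regard elements of $L^2(P)$ as functions of $(Y,U)$.

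**Test functions.** Choose countably many functions $w(y)$, bounded by one, with dense span in $L^2_Y$. Take them continuous if $Y$ is Euclidean. For each $r$, choose a countable $C^1$-dense set of functions $g\in C_c^\infty((0,1)^r)$. Consider the family

$$h(y,u)=w(y)\,\partial_ig(u_1,\dots,u_r),\qquad i\le r. \tag{5}$$

Suppose $f\in E_2$ is orthogonal to this family. Then $\mathbb E[fw(Y)\mid U_1,\dots,U_r]$ has zero distributional gradient, so it equals its mean $\mathbb E[fw(Y)]=0$. This holds for all $w$ and $r$, so $f=0$.

List the family as $h_j=w_j\,\partial_{i_j}g_j$ for $j\ge2$. Arrange that each member occurs infinitely often and that $g_j$ has fewer than $j$ arguments.

**Flows.** Fix $\eta\in C_c^\infty(0,1)$ with $\int\eta=1$. Let $\Phi_j^t$ be the flow on $Q$ given by

$$\dot u_j=\partial_{i_j}g_j(u)\,\eta(u_j),\qquad \dot u_{i_j}=-g_j(u)\,\eta'(u_j),$$

with all other coordinates fixed. This field is smooth and divergence-free. It vanishes when either moving coordinate is near $0$ or $1$. Therefore $\Phi^t_j$ preserves $Q$ and its uniform measure.

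Put $T^1_y=\mathrm{id}$ and $\delta_1=1$, and define

$$T^j_y=T^{j-1}_y\circ\Phi_j^{\delta_jw_j(y)} .$$

The map $T_y^{j-1}$ leaves coordinates $j,j+1,\dots$ unchanged. It is Lipschitz for the supremum norm, uniformly in $y$. By Taylor's theorem, we can therefore choose $0<\delta_j\le\delta_{j-1}$ so small that, for all $y$ and $u$,

$$\big|(T^j_yu)_j-u_j-\delta_jh_j(y,u)\eta(u_j)\big|\le2^{-j}\delta_j,\qquad \|T_y^ju-T_y^{j-1}u\|_\infty\le2^{-j}\delta_{j-1}.$$

The second bound shows that $T^j_y$ converges uniformly to a map $T_y$, with $\|T_yu-T^j_yu\|_\infty\le2^{-j}\delta_j$. As a pointwise limit of measure-preserving maps, $T_y$ preserves measure. So $V=T_YU$ is uniform on $Q$ and independent of $Y$, and

$$\Big|\frac{V_j-U_j}{\delta_j}-h_j(Y,U)\,\eta(U_j)\Big|\le2^{1-j}. \tag{6}$$

**Exactness.** Let $f\in E_2$ satisfy $\mathbb E[f\mid U]=\mathbb E[f\mid V]=0$. Fix $h$ from (5), and let $j\to\infty$ along the indices with $h_j=h$. By (6), $\mathbb E[fh\,\eta(U_j)]\to0$.

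The variables $\eta(U_j)-1$ are orthogonal and have equal norms. Bessel's inequality thus gives $\mathbb E[fh(\eta(U_j)-1)]\to0$. Hence $\mathbb E[fh]=0$ for every $h$, and so $f=0$. This proves density, and Lemma 2.2 gives exactness.

A measure isomorphism from $Q$ to $[0,1]$ makes $V$ scalar. In the continuous case, $(y,u)\mapsto T_yu$ is a uniform limit of continuous maps. We then embed $U$ and $V$ in $\ell^2$ by $u\mapsto(2^{-j}u_j)_j$. ∎

*Proof of Corollary 2.5.* Let $\xi$ be the direct sum of the centered feature vectors of $R$ and $V$. The sum of the two HSIC terms is $\|\mathbb E[\phi(X)\otimes\xi]\|_{\rm HS}^2$.

By universality and Theorem 2.4, linear functionals of $\xi$ are dense in $E_2$. Every coordinate of $\zeta^c$ lies in $E_2$. Truncating $\zeta^c$ to finitely many coordinates, we find for each $\delta>0$ a finite-rank operator $A$ with $\mathbb E\|\zeta^c-A\xi\|^2\le\delta^2$. Hence, for all $X$,

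$$\|\mathbb E[\phi(X)\otimes\zeta^c]\|_{\rm HS}\le\delta\sup_x\|\phi(x)\|+\|A\|\,\|\mathbb E[\phi(X)\otimes\xi]\|_{\rm HS}.$$

Linear functionals of $\zeta^c$ are also dense in $E_2$, so the same argument applies with $\xi$ and $\zeta^c$ exchanged. ∎

## B Smooth statistics

*Proof of Theorem 2.6.* Suppose the family is exact, so that each $\zeta_i\perp Y$. Put $\zeta_0=Y$ and $D=d_Y+d_Z$. Shrink $O$ so that every differential $d\zeta_i$ has constant rank.

**Each rank is below $D$.** This is clear for $i=0$. If it failed for some $i\ge1$, then $\zeta_i$ would be injective on a box $O_Y\times O_Z\subset O$. For uncountably many $y\in O_Y$, the law of $\zeta_i$ equals its conditional law given $Y=y$, and $P(Z\in O_Z\mid Y=y)>0$. The law of $\zeta_i$ would then give positive mass to uncountably many disjoint sets $\zeta_i(\{y\}\times O_Z)$, which is impossible.

After shrinking $O$ again, we obtain smooth nowhere-zero vector fields $L_0,\dots,L_k$ with $L_i\zeta_i=0$.

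**A common multiple.** We next find a common left multiple of the $L_i$, in the sense of Ore (1933). We seek differential operators $A_i$ of order at most $r-1$ with

$$A_0L_0=A_1L_1=\dots=A_kL_k .$$

At each point of $O$, this is a homogeneous linear system for the coefficients of the $A_i$ at that point. It has $(k+1)\binom{r-1+D}{D}$ unknowns and $k\binom{r+D}{D}$ equations. For $r>kD$, the unknowns outnumber the equations.

The system depends smoothly on the point. On an open subset where its rank is constant, it therefore has a smooth nowhere-zero solution. Replace $O$ by this subset. The common operator $B=A_iL_i$ is nonzero, since at each point some $A_i$ is nonzero and leading symbols multiply.

**An undetected dependence.** Choose $g\in C_c^\infty(O)$ with $B^*g\ne0$, where $B^*$ is the formal adjoint. Let $p$ be the density of $P$ on $O$. Put $f=B^*g/p$ on $O$, and $f=0$ elsewhere. Then $f$ is bounded and nonzero. For every vector $v$ and every $0\le i\le k$,

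$$\mathbb E\big[fe^{\mathrm i\langle v,\zeta_i\rangle}\big]=\int g\,A_iL_i\,e^{\mathrm i\langle v,\zeta_i\rangle}=0 .$$

By Fourier uniqueness, $\mathbb E[f\mid\zeta_i]=0$. The case $i=0$ says that $f\in E_2$, and the other cases contradict Lemma 2.2. ∎

## C Stable reductions

We prove Theorem 2.8 for $Y\in\{1,\dots,n\}$ with probabilities $p_y>0$.

### C.1 At least $n$ statistics are needed

We use the following results of Feldman and Moore (1977). Consider a Borel equivalence relation with countable classes $[a]$ on a standard Borel space.

- There are countably many Borel bijections $\gamma_j$ with $[a]=\{\gamma_ja\}_j$ for all $a$.
- Let $\mu$ be a finite measure such that the union of the classes meeting a null set is null. After deleting a null union of classes, there is a positive Borel function $\rho$ on equivalent pairs, with $\rho(a,a')\rho(a',a'')=\rho(a,a'')$, such that for all Borel $F\ge0$,

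$$\int\sum_{b\in[a]}F(a,b)\,d\mu(a)=\int\sum_{a\in[b]}F(a,b)\,\rho(a,b)\,d\mu(b). \tag{7}$$

**Setup.** Assume (3). Let $\Omega$ be the space of pairs $(y,z)$, with the measure $\lambda=\sum_yP(\cdot\mid Y=y)$. This measure is atomless and has mass $n$. Let $S$ be the disjoint union of the target spaces $S_i$ of the statistics. Give it the sum $\nu$ of their laws, which has mass $k$.

For $b\in S_i$, put $\pi_b=\sum_yP(\cdot\mid Y=y,\zeta_i=b)$. This measure lives on $\zeta_i^{-1}(b)$, has mass $n$, and has atoms of mass at most one. We set $\pi_b=0$ on the null set where this fails. Since $\zeta_i\perp Y$, we have $\int_{S_i}\pi_b\,d\nu(b)=\lambda$.

Define the bounded operator $M:L^2(\lambda)\to L^2(\nu)$ by $Mf(b)=\int f\,d\pi_b$. Let $\bar f=\mathbb E[f\mid Y]$. Applying (3) to $(f-\bar f)/p_Y$ gives $\|M(f-\bar f)\|_\nu\ge\sqrt c\,\|f-\bar f\|_\lambda$. Thus, for a constant $C$,

$$\sqrt c\,\|f\|_\lambda\le\|Mf\|_\nu+C\|\bar f\|_\lambda\qquad\text{for all }f\in L^2(\lambda). \tag{8}$$

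Join $x\in\Omega$ to $b\in S$, written $x\sim b$, if $\pi_b(x):=\pi_b(\{x\})>0$. Each $x$ has at most $k$ neighbors, and each $b$ has countably many. Disintegration gives

$$\int_\Omega\sum_{b\sim x}F(x,b)\,d\lambda(x)=\int_S\sum_{x\sim b}F(x,b)\,\pi_b(x)\,d\nu(b).$$

In particular, the neighbors of a null set form a null set. So (7) applies to the connected components of this graph, with $\mu=\lambda+\nu$. Comparing the two identities and deleting a null union of components, we get

$$\rho(x,b)=\pi_b(x)\le1\qquad\text{whenever }x\sim b. \tag{9}$$

On each component $\mathcal C$, consider the matrix $A(b,x)=\sqrt{\pi_b(x)}$. By Cauchy–Schwarz, it maps $\ell^2(\mathcal C\cap\Omega)$ to $\ell^2(\mathcal C\cap S)$ with norm at most $\sqrt{kn}$.

**Step 1: on almost every component, $\|Av\|^2\ge c\|v\|^2$ for all $v$.**

Suppose not. Take Borel bijections $\gamma_j$ of $\Omega$ that enumerate $[x]\cap\Omega$. Finitely supported rational vectors are dense, and there are countably many of them. So there are rationals $c_1,\dots,c_r$ and a set $D\subset\Omega$ of positive measure such that

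$$v_x=\sum_{j\le r}c_j\mathbf 1_{\{\gamma_jx\}}\quad\text{satisfies}\quad\|Av_x\|^2<c\|v_x\|^2\quad\text{for all }x\in D .$$

Shrink $D$ so that the numbers $\rho(x,\gamma_jx)$, $j\le r$, are bounded on it. Put $u_x(a)=v_x(a)\sqrt{\rho(x,a)}$, with value zero outside $[x]$.

Take refining finite Borel partitions of $\Omega$ that separate points. Let $\sigma_l$ assign independent random signs to the cells of the $l$-th partition, and set

$$f_l(a)=\sum_{x\in D}\sigma_l(x)\,u_x(a).$$

This sum has at most $r$ nonzero terms, so the $f_l$ are uniformly bounded. Their covariances converge pointwise to

$$K(a,a')=\sum_{x\in D}u_x(a)u_x(a').$$

Each $K(a,\cdot)$ has finite support. Hence only atoms contribute when $K$ is integrated against the square of a finite measure. As $\lambda$ is atomless, dominated convergence gives $\mathbb E\|\bar f_l\|_\lambda^2\to0$. Together with (7), it also gives

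$$\mathbb E\|f_l\|_\lambda^2\to\int\sum_{x\in D}v_x(a)^2\rho(x,a)\,d\lambda(a)=\int_D\|v_x\|^2\,d\lambda(x).$$

By (9), $u_x(a)\pi_b(a)=\sqrt{\rho(x,b)}\,A(b,a)\,v_x(a)$. Therefore

$$\mathbb E\|Mf_l\|_\nu^2\to\int\sum_{x\in D}\Big(\sum_au_x(a)\pi_b(a)\Big)^2d\nu(b)=\int\sum_{x\in D}(Av_x)(b)^2\rho(x,b)\,d\nu(b)=\int_D\|Av_x\|^2\,d\lambda(x).$$

Apply (8) to $f_l$, take root mean squares over the signs, and let $l\to\infty$. We obtain $c\int_D\|v_x\|^2\le\int_D\|Av_x\|^2$, a contradiction.

**Step 2: mass transport.** For $J\subset\mathcal C\cap\Omega$, let $A_J$ be the restriction of $A$ to $\ell^2(J)$. By Step 1,

$$W_J=A_J(A_J^*A_J)^{-1/2}$$

is an isometry. Its columns have norm one and its rows have norm at most one. Extend it by zero columns outside $J$.

For a vertex $o$ and $t>0$, let $J(o,t)=\{x\in[o]\cap\Omega:\rho(x,o)\ge t\}$. For $x\in\Omega$ and $b\in[x]\cap S$, define

$$F(x,b)=\int_0^\infty W_{J(x,t)}(b,x)^2\,dt,$$

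and let $F=0$ on all other pairs. This function is Borel, because the inverse square root is a uniform limit of polynomials on $[c,kn]$.

We have $x\in J(x,t)$ exactly when $t\le1$. Hence $\sum_bF(x,b)=1$.

On the other hand, $J(x,t)=J(b,t\rho(x,b))$. A change of variables gives

$$\sum_xF(x,b)\rho(x,b)=\int_0^\infty\sum_xW_{J(b,t)}(b,x)^2\,dt .$$

The integrand is at most one. For $t>1$, (9) shows that $J(b,t)$ contains no neighbor of $b$, so row $b$ of $W_{J(b,t)}$ vanishes. The integral is therefore at most one. Now (7) yields

$$n=\lambda(\Omega)\le\nu(S)=k. \qquad ∎$$

### C.2 Constructions

Fix a residual $R$. We may identify its range with any standard atomless probability space. Let $H$ be the centered complex $L^2$ functions on that space. A measure-preserving bijection $T$ acts unitarily on $H$ by $h\mapsto h\circ T^{-1}$.

Given such bijections $T_{iy}$, put $\zeta_i=T_{iY}(R)$. These statistics are independent of $Y$. An element $f\in E_2$ is a tuple $(f_y)\in H^n$, and $\mathbb E[f\mid\zeta_i]$ is the function $\sum_yT_{iy}(p_yf_y)$ evaluated at $\zeta_i$. So it suffices to make the operator matrix $(T_{iy}):H^n\to H^k$ bounded below.

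We use the shift action of a countably infinite group $\Gamma$ on $\{\pm1\}^\Gamma$. It permutes the nonconstant Walsh functions with finite stabilizers. Hence $H$ embeds in a multiple of the regular representation, and norm bounds on $\ell^2(\Gamma)$ carry over to $H$.

**$n+1$ statistics suffice.** Let the $T_{iy}$ be free generators of a free group. On $\ell^2(\Gamma)$, the matrix $(T_{iy})$ is the biadjacency matrix of a forest. Its column vertices have degree $k$ and its row vertices have degree $n$.

Orient each tree towards an end, so that every vertex has one parent. The edges on which the row vertex is the child form $\sqrt{k-1}$ times an isometry. The remaining edges form an operator of norm $\sqrt{n-1}$. We recover the known bounds (Godsil and Mohar, 1988)

$$\big(\sqrt{k-1}-\sqrt{n-1}\big)\|v\|\le\|(T_{iy})v\|\le\big(\sqrt{k-1}+\sqrt{n-1}\big)\|v\| . \tag{10}$$

The lower bound is positive for $k=n+1$.

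**$n$ statistics suffice for prime powers $n\ge64$.** Index rows and columns by the field $\mathbb F_n$. Let $\Gamma$ be the free product of its additive group $G$ with an infinite cyclic group $\langle g\rangle$. Let $\Pi$ be the projection onto the $G$-invariant functions.

The cosets of $G$ and of $gGg^{-1}$ have an $n$-regular forest as their incidence graph. The upper bound in (10) therefore gives

$$\|\Pi g\Pi\|=\|\Pi\cdot g\Pi g^{-1}\|\le2\sqrt{n-1}/n\le1/4 .$$

Let $M_0$ be the matrix whose $(i,y)$ entry is the action of the product $iy\in G$. On the subspace where $G$ acts by a character $\chi$, it is the scalar matrix $(\chi(iy))$. This is $\sqrt n$ times a unitary matrix if $\chi\ne1$, and the all-ones matrix if $\chi=1$. Thus $M_0$ vanishes on

$$\mathcal K=\Big\{(a_y)\in(\Pi H)^n:\sum_ya_y=0\Big\}.$$

It preserves $\mathcal K^\perp$ and is bounded below there by $\sqrt n\ge8$.

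Replace every diagonal entry of $M_0$ by $g$, and call the result $M$. Then $\|M-M_0\|\le2$. For $a\in\mathcal K$, the projection of $Ma$ onto $\mathcal K$ is $(\Pi ga_y-a_y)_y$, which has norm at least $\frac34\|a\|$.

Write $v=a+b$ with $a\in\mathcal K$ and $b\in\mathcal K^\perp$. Projecting $Mv$ onto these two subspaces gives

$$\|Mv\|\ge\tfrac34\|a\|-2\|b\|,\qquad \|Mv\|\ge6\|b\|-2\|a\| .$$

Adding $14$ times the first inequality to $5$ times the second gives $\|Mv\|\ge\|v\|/38$.

**All large $n$.** Take a square matrix $(T_{iy})$ that is bounded below. Multiplying rows and columns by bijections, we may assume that its first row and column consist of identities.

Subtract the first row from the others, and then the first column from the others. These invertible operations produce $I\oplus B$, where $B=(T_{iy}-I)_{i,y\ge2}$. So the matrix is bounded below if and only if $B$ is.

A direct sum of two matrices of the form $B$ has the same form, with $T_{iy}=I$ off the diagonal blocks. Hence the attainable values of $n-1$ are closed under addition. They include the coprime numbers $63$ and $127$, and so every integer from $62\cdot126=7812$ onwards. ∎

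## D Sample complexity

We prove Theorem 2.9. Divide the cube into $K=m^{d_Y+d_Z}$ cells of side $1/m$. In both parts of the proof, $m\asymp\epsilon^{-1/s}$. The two claimed rates are then $m^{d_Y}\sqrt K/\epsilon^2$ and $\sqrt K/\epsilon^2$.

### D.1 Lower bounds

Fix a nonzero smooth function with compact support in the open cube, whose integral over $z$ vanishes for every $y$. Let $e_1,\dots,e_K\in E_2$ be its copies rescaled to the cells, each of norm one.

Let $G_i$ be the Gram matrix of the functions $\mathbb E[e_a\mid\zeta_i]$. Inequality (4) also holds for randomized statistics, and gives $\operatorname{tr}G_i\le Km^{-d_Y}$. Hence the eigenvectors of $\sum_iG_i$ with eigenvalues at most $2km^{-d_Y}$ span a subspace $L$ of dimension at least $K/2$.

**The prior.** Let $\xi$ be a standard Gaussian vector in $L$. Let $\theta$ be $\xi$ conditioned on $\|\xi\|_\infty\le3$, and put

$$f_\theta=\frac{2\epsilon}{\sqrt K}\sum_a\theta_ae_a .$$

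This function is bounded by $C\epsilon$ and has Hölder constant at most $C\epsilon m^s$. Take $m=\lfloor(C\epsilon)^{-1/s}\rfloor$. For small $\epsilon$, the variable $X_{f_\theta}$ is well defined. It belongs to the alternative whenever $\|\theta\|_2^2\ge K/4$.

Šidák's (1967) inequality says that a centered Gaussian vector lies in a symmetric box with probability at least the product of the coordinate probabilities. Our coordinates have variance at most one, so $\Pr(\|\xi\|_\infty\le3)\ge e^{-K/64}$. The chi-square lower tail bound gives $\Pr(\|\xi\|_2^2<K/4)\le e^{-K/32}$. The prior therefore gives the alternative probability at least $1-e^{-K/64}$, which tends to one.

Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Completing the square then gives

$$\mathbb Ee^{\langle v,\theta\rangle}\le\mathbb Ee^{\langle v,\xi\rangle}\qquad\text{for all }v. \tag{11}$$

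**The second moment.** Take as null hypothesis a fair sign $X$, independent of everything else. The likelihood ratio of one pair $(X,\zeta_i)$ is $1+X\,\mathbb E[f_\theta\mid\zeta_i]$.

Put $t=4N\epsilon^2/K$, and let primes denote independent copies. The mixture likelihood ratio of $N$ pairs has second moment

$$\mathbb E\Big(1+\frac{4\epsilon^2}{K}\theta^\top G_i\theta'\Big)^N\le\mathbb Ee^{t\theta^\top G_i\theta'}\le\mathbb Ee^{t\xi^\top G_i\xi'}=\prod_j(1-t^2\lambda_j^2)^{-1/2},$$

provided that all $t\lambda_j<1$. Here we used (11) twice, and the $\lambda_j\le2km^{-d_Y}$ are the eigenvalues of $G_i$ compressed to $L$. They satisfy

$$\sum_jt^2\lambda_j^2\le\frac{64k^2N^2\epsilon^4}{Km^{2d_Y}} .$$

Suppose $N\le c\,m^{d_Y}\sqrt K/\epsilon^2$ for a sufficiently small $c=c(k)$. Then, for each $i$, the mixture is within total variation distance $1/(4k)$ of the null. By a union bound, the marginal test rejects with probability at most $1/2$ under the mixture. It cannot have power $3/4$.

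For unrestricted tests, the same calculation applies with $L=\mathbb R^K$ and the identity as Gram matrix. It gives $N\gtrsim\sqrt K/\epsilon^2$.

**Remark.** If the statistics are drawn at random once for the whole sample, the prior cannot depend on them. Taking $L=\mathbb R^K$ and using $\sum_j\lambda_j^2\le\operatorname{tr}G_i$ still gives $N\gtrsim\epsilon^{-2-(2d_Y+d_Z)/(2s)}$. A polynomial gap to CIRCE thus remains.

### D.2 Upper bounds

**A generic test.** Let $\tau$ be a vector of at most $K$ orthonormal functions in $E_2$. Put $\mu=\mathbb E[X\tau]=\mathbb E[f\tau]$, and consider

$$\widehat T=\frac1{N(N-1)}\sum_{j\ne l}X_jX_l\,\langle\tau(Y_j,Z_j),\tau(Y_l,Z_l)\rangle .$$

The vector $X\tau$ has identity second moment. So $\widehat T$ has mean $\|\mu\|^2$ and variance at most $4\|\mu\|^2/N+4K/N^2$.

Reject when $\widehat T>4\sqrt K/N$. By Chebyshev's inequality, this test has level $1/4$. It has power $3/4$ once

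$$\|\mu\|^2\ge C\sqrt K/N. \tag{12}$$

Let $m$ be the smallest power of two with $m^{-s}\le\epsilon/2$. Let $A$ be the cell of $Y$. Let $B\in\mathbb G=\mathbb Z_2^{d_Z\log_2m}$ be the leading binary digits of $Z$, which identify its cell. The cell average $\bar f$ of $f$ lies in $E_2$ and satisfies $\|\bar f\|\ge\epsilon/2$ under the alternative.

**CIRCE.** Take the functions $m^{d_Y/2}\mathbf 1\{A=a\}\chi(B)$, where $a$ ranges over the cells of $Y$ and $\chi$ over the nontrivial characters of $\mathbb G$. They form an orthonormal basis of the cellwise constant functions in $E_2$. Hence $\|\mu\|=\|\bar f\|$, and (12) gives the unrestricted rate.

Their kernel is $K\,\mathbf 1\{A=A'\}\big(\mathbf 1\{B=B'\}-m^{-d_Z}\big)$. So $\widehat T$ is $K$ times the diagonal-free CIRCE estimator with the stated kernels.

**A marginal test.** Choose a power of two $m'\ge m$ with $(m')^{-s}\le m^{-d_Y/2}\epsilon/4$. For each cell $a$ of $Y$, read an element $\omega_a\in\mathbb G$ from its own block of binary digits of the first coordinate of $Z$, beyond position $\log_2m'$.

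Let $\zeta$ be $Z$ with its leading digits $B$ replaced by $B+\omega_A$. For each $y$, this is a measure-preserving bijection off a null set. Thus $\zeta$ is a residual, and by Theorem 2.4 it belongs to an exact pair.

Now take

$$\tau_{a,\chi}=\chi(B+\omega_A)\,\chi(\omega_a),\qquad\chi\ne1 .$$

These are distinct nontrivial characters of the digits of $\zeta$. They are therefore orthonormal, lie in $E_2$, and can be computed from $\zeta$ alone.

Let $f'$ be the average of $f$ over cells of side $1/m'$. The triple $(f',A,B)$ is independent of $\omega$, so averaging over $\omega$ gives

$$\mathbb E[f'\tau_{a,\chi}]=\mathbb E\big[f\,\mathbf 1\{A=a\}\chi(B)\big].$$

Hence $\|\mathbb E[f'\tau]\|=m^{-d_Y/2}\|\bar f\|$. By Bessel's inequality,

$$\|\mu\|\ge m^{-d_Y/2}\|\bar f\|-\|f-f'\|\ge m^{-d_Y/2}\epsilon/4 .$$

So (12) holds for $N\ge16C\,m^{d_Y}\sqrt K/\epsilon^2$, which is the claimed rate. ∎
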